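# A Short Proof of the Learning Rate of Distributed Randomized Sketching Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Liu, and Meng (2022) state that distributed kernel ridge regression with a sparse randomized sketch (DKRR-RS) attains the optimal learning rate in expectation. We give a short, self-contained proof of this theorem in corrected form. One lower-tail inequality is applied to the data and then to the sketch, and the rest follows from the minimizing property of the estimator. The only non-elementary tool is the Golden–Thompson inequality. For well-specified models with capacity exponent $\gamma\in[1/2,1]$, we obtain the whole stated range of sketch dimensions and processor counts. For $\gamma=0$ we obtain it up to a logarithm in the sketch dimension. In the remaining cases the printed statement is false, and we give counterexamples together with a valid bound.

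## 1 Introduction

Kernel ridge regression (KRR) is statistically optimal under standard assumptions (Caponnetto and De Vito 2007), but it requires solving a linear system as large as the sample. Divide-and-conquer reduces this cost by averaging estimators trained on disjoint subsets (Zhang, Duchi, and Wainwright 2015). Randomized sketching reduces it by restricting the estimator to a small random subspace (Yang, Pilanci, and Wainwright 2017).

DKRR-RS (Yin, Liu, and Meng 2022) combines the two with a very sparse sketch. The main theorem of that paper, its Theorem 1, asserts that the combination keeps the rate of exact KRR up to logarithmic factors.

This paper contributes the following. 1) We prove the rate from three short lemmas, with no regularized population solution and no two-sided embedding property of the sketch. 2) We show that the printed sketch dimension is too small when $0<\gamma<1/2$, and we find the correct exponent. 3) We show that the printed number of processors is too large for misspecified models when $\gamma>0$. The theorem therefore cannot be proved exactly as printed. Table 1 records which cases hold.

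Section 2 reviews earlier work, and Sections 3 and 4 fix the setting and the algorithm. Section 5 states the results. All proofs are in the Appendix.

## 2 Related Work

The closest analyses are those of Lin and Cevher. For one processor they prove optimal rates for sketches with a Johnson–Lindenstrauss property (Lin and Cevher 2018, 2020a), building on the projection-error method of Rudi, Camoriano, and Rosasco (2015). Wang and Wang (2026) extend that analysis under the same kind of hypothesis. For distributed learning without sketching, Lin and Cevher (2020b) use a bias–variance split with an auxiliary regularization parameter, and we borrow both devices. Comparing the estimator with the projection of the target is also a known step; see Della Vecchia et al. (2021). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression without sketching or averaging.

Sparse sketches for kernel methods are studied by Chen and Yang (2021) and by El Ahmad, Laforgue, and d'Alché-Buc (2022). The former already find separate thresholds for the number of rows and the number of sampled entries. That lower tails need only few moments, and that one-sided bounds often suffice for sketching, are themes of Oliveira (2016), Tropp (2025), and Camaño et al. (2025). Our Lemma 1 is a variant of known bounds. Its proof combines the method of Ahlswede and Winter (2002) with the function $e^x-1-x$ used by Hsu, Kakade, and Zhang (2011).

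The mechanisms behind our counterexamples are also known. Uniform subsampling can miss points of high leverage (Bach 2013; Yang, Pilanci, and Wainwright 2017), and averaging does not remove bias (Shamir, Srebro, and Zhang 2014). Tepavčević, Jakovetić, and Savić (2026) exhibit such a bias in scalar least squares on the design $\{1,2\}$, which is also the building block of our example.

## 3 Preliminaries

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $K$ be a measurable kernel with $K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $\mathcal H$. We write $K_x=K(x,\cdot)$, use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $\mathcal H$, and use $\|\cdot\|_\rho$ for $L^2_{\rho_X}$.

With $S:\mathcal H\to L^2_{\rho_X}$ the inclusion, put $\mathcal L=SS^*$ and $\mathcal T=S^*S=\mathbb E[K_x\otimes K_x]$. For $\tau>0$, let $\mathcal T_\tau=\mathcal T+\tau I$ and

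$$\mathcal N(\tau)=\operatorname{tr}(\mathcal T\mathcal T_\tau^{-1})=\mathbb E\|\mathcal T_\tau^{-1/2}K_x\|^2,\qquad \mathcal N_\infty(\tau)=\operatorname*{ess\,sup}_x\|\mathcal T_\tau^{-1/2}K_x\|^2\le\frac{\kappa^2}{\tau}.$$

As in the source paper, the risk $\mathbb E(f(x)-y)^2$ is assumed to have a minimizer $f_{\mathcal H}\in\mathcal H$. Its first-order condition is

$$\mathbb E\big[(f_\rho(x)-f_{\mathcal H}(x))K_x\big]=0.\tag{1}$$

Hence $\|f_{\mathcal H}\|_\rho\le\|f_\rho\|_\rho$, and the excess risk of $f\in\mathcal H$ equals $\|f-f_{\mathcal H}\|_\rho^2$.

## 4 The Algorithm

An i.i.d. sample of size $N=pn$ is divided equally among $p$ processors. Each uses an $m\times n$ sketch, $m<n$, with entries $\pm b_{il}/m$. The $b_{il}$ are independent Bernoulli$(m/n)$ variables, and the sign depends only on the row. Sketches are independent of the data and may be shared between processors or drawn separately.

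Rescaling a row does not change the row space. A processor holding $(x_l,y_l)_{l\le n}$ therefore works in

$$\mathcal H_m=\operatorname{span}\Big\{\sum_{l=1}^n b_{il}K_{x_l}:\ 1\le i\le m\Big\}$$

and returns

$$\arg\min_{h\in\mathcal H_m}\ \frac1n\sum_{l=1}^n(h(x_l)-y_l)^2+\lambda\|h\|^2.\tag{2}$$

The DKRR-RS estimator $\bar f$ is the average of the $p$ local solutions.

## 5 Theoretical Analysis

### 5.1 Basic Assumptions

We use the three assumptions of the source paper.

**Assumption 1 (Moments).** For some $Q,b>0$ and all integers $j\ge2$, $\mathbb E[|y|^j\mid x]\le\frac12j!\,b^{j-2}Q^2$ almost surely.

Only the case $j=2$ will be needed.

**Assumption 2 (Regularity).** For some $B,R\ge0$ and $\zeta\in[1/2,1]$,

$$\mathbb E\big[(f_\rho(x)-f_{\mathcal H}(x))^2K_x\otimes K_x\big]\preceq B^2\mathcal T,\qquad f_{\mathcal H}=\mathcal L^\zeta g_0,\quad\|g_0\|_\rho\le R.$$

A well-specified model, $f_\rho=f_{\mathcal H}$, has $B=0$. By the polar decomposition of $S$, the second condition says that we may take $f_{\mathcal H}=\mathcal T^{\zeta-1/2}w$ with $\|w\|\le R$.

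**Assumption 3 (Capacity).** For some $\gamma\in[0,1]$ and $c_\gamma>0$, $\mathcal N(\tau)\le c_\gamma\tau^{-\gamma}$ for all $\tau>0$.

### 5.2 Optimal Learning Rate in Expectation

Throughout, $N\to\infty$ and

$$\lambda=\Theta\big(N^{-\frac1{2\zeta+\gamma}}\big),$$

so the optimal rate $N^{-2\zeta/(2\zeta+\gamma)}$ has order $\lambda^{2\zeta}$. The source prints $\Omega$ here, but an upper bound is also needed, since a constant $\lambda$ leaves a constant bias. In this notation, its Theorem 1 claims the rate $\lambda^{2\zeta}$, with logarithms suppressed, whenever $m=\Omega(\lambda^{-\gamma})$ and $p=\mathcal O(N\lambda)$.

**Theorem 1.** *Let Assumptions 1–3 hold and put $\beta=\max(\gamma,1/2)$.*

*(a) If $m=\Omega(\lambda^{-\beta})$ and $p=\mathcal O(N\lambda)$, then*

$$\mathbb E\|\bar f-f_{\mathcal H}\|_\rho^2=\mathcal O\Big((1+pB^2)\,N^{-\frac{2\zeta}{2\zeta+\gamma}}\log^6N\Big).$$

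*(b) If $m=\Omega(\lambda^{-\beta}\log N)$ and $p=\mathcal O(N\lambda/\log N)$, the factor $\log^6N$ can be omitted.*

*(c) If $\gamma=0$, the conditions on $m$ in (a) and (b) can be replaced by $m\ge C\log N$, and the factor $1+pB^2$ can be omitted. Here the constants also depend on $\mathcal T$.*

**Remark 1.** For $B=0$ and $\gamma\ge1/2$, part (a) is the printed theorem. This includes the capacity-independent case $\zeta=1/2$, $\gamma=1$, with $m$ and $p$ of order $\sqrt N$. In (c), some growth of $m$ is unavoidable for a bound in expectation: for bounded $m$, the sketch vanishes with probability bounded away from zero.

**Remark 2.** The source attaches a confidence $1-\delta$ to its expectation bound. Markov's inequality gives that form, for any conditional expectation of the error, at the cost of a factor $1/\delta$. If one conditions on the sketches, this factor multiplies only the last term of (9) below. Markov's inequality also bounds the error itself. For $B=0$ and $\gamma\ge1/2$, this gives the in-probability rate of the source's Theorem 2, for fixed $\delta$, on the larger range $p=\mathcal O(N\lambda)$.

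### 5.3 Necessity of the Corrections

In both results below, the kernel and the distribution do not depend on $N$.

**Theorem 2.** *Let $0<\gamma\le\theta<1/2$ and $\zeta\in[1/2,1]$. There is a problem satisfying Assumptions 1–3 with $B=0$ such that, for $p=2$ and $m=\lceil\lambda^{-\theta}\rceil$, with probability tending to one,*

$$\|\bar f-f_{\mathcal H}\|_\rho^2\ge c\,\lambda^{4\theta\zeta}/\log^4N.$$

**Remark 3.** Since $4\theta\zeta<2\zeta$, the printed choice $\theta=\gamma$ misses the rate by a power of $N$, and the exponent $1/2$ in Theorem 1 cannot be lowered. The cause is that the sketch has only about $m^2$ nonzero entries.

**Theorem 3.** *Let $\gamma\in(0,1]$, $\zeta\in[1/2,1]$ and $\alpha=\min(\gamma,1/2)$. Let $L$ be any fixed nonnegative power of $\log n$. There is a problem satisfying Assumptions 1–3 with $B=2$, and a sequence of parameters with $m=n/2=\Omega(\lambda^{-1})$ and $p=N\lambda/L$, such that, with probability tending to one,*

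$$\|\bar f-f_{\mathcal H}\|_\rho^2\ge c\,\lambda^{1-\alpha}L^{-5}.$$

**Remark 4.** Since $1-\alpha<2\zeta$, the loss is again a power of $N$. For $B>0$ and $\gamma>0$, Theorem 1 gives the optimal rate up to logarithms only for polylogarithmic $p$. We do not determine the largest admissible $p$ in that case.

Table 1: Status of the printed theorem, for every $\zeta\in[1/2,1]$.

| Capacity | $B=0$ | $B>0$ allowed |
|---|---|---|
| $\gamma=0$ | Holds with $m\ge C\log N$ | Holds with $m\ge C\log N$ |
| $0<\gamma<1/2$ | False (Theorem 2); holds with $m=\Omega(\lambda^{-1/2})$ | False (Theorems 2 and 3) |
| $1/2\le\gamma\le1$ | Holds | False (Theorem 3) |

### 5.4 Comparison with Earlier Proofs

The source defers its proof to an appendix that is absent from the version available to us. Its Section 5.5 describes that proof as an extension of Lin and Cevher (2020a), with a further decomposition through intermediate estimators.

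The Lin–Cevher approach introduces a regularized population solution, compares the empirical and population covariances in both directions, and bounds the projection error through a Johnson–Lindenstrauss property. The present sketch lacks that property: it annihilates a given coordinate vector with probability $(1-m/n)^m$, which is close to one when $m^2\ll n$.

Our proof needs only the two one-sided inequalities (4) and (5). Both come from the same lemma, and the sketch enters through one fourth-moment identity. The source condition is used through a scalar inequality, which covers all $\zeta\in[1/2,1]$ without comparing fractional powers of different operators.

## 6 Conclusions

The learning rate of DKRR-RS follows from a lower-tail bound and a comparison of objective values. The printed theorem needs a larger sketch when $0<\gamma<1/2$, and fewer processors under misspecification when $\gamma>0$. The sharp number of processors in the latter case is not settled here.

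## Appendix A: Proof of Theorem 1

### A.1 A Lower-Tail Inequality

We use the Golden–Thompson inequality: $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for real symmetric matrices $Y,Z$ (Golden 1965; Thompson 1965).

**Lemma 1.** *Let $z,z_1,\dots,z_k$ be i.i.d. in $\mathcal H$, and let $\Sigma=\mathbb E[z\otimes z]$. Suppose that $\operatorname{tr}\Sigma\le v$ and $\mathbb E[\|z\|^2z\otimes z]\preceq v\Sigma$, where $v>0$. For $t\ge1$, with probability at least $1-ke^{-t}$,*

$$\langle u,\Sigma u\rangle\le\frac2k\sum_{i=1}^k\langle u,z_i\rangle^2+\frac{4vt}k\|u\|^2\quad\text{for all }u\in\mathcal H.\tag{3}$$

*Proof.* First let the dimension be finite. Put $Z_i=(\Sigma-2z_i\otimes z_i)/(4v)$ and $Y=\sum_iZ_i$, so that (3) reads $Y\preceq tI$. We have $Z_i\preceq I$ and

$$\mathbb EZ_i^2=\frac{4\,\mathbb E[\|z\|^2z\otimes z]-3\Sigma^2}{16v^2}\preceq\frac{\Sigma}{4v}=-\mathbb EZ_i.$$

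Since $e^x\le1+x+x^2$ for $x\le1$, it follows that $\mathbb Ee^{Z_i}\preceq I$. Removing one summand at a time by Golden–Thompson and independence gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le k/4.$$

The function $e^x-1-x$ is nonnegative, and it is at least $e^t/4$ for $x\ge t\ge1$. By Markov's inequality, $Y$ has an eigenvalue above $t$ with probability at most $ke^{-t}$.

In infinite dimension, project onto the span of the first $d$ vectors of an orthonormal basis, which preserves the hypotheses. The events that (3) holds on this span decrease with $d$. On their intersection, (3) holds everywhere by continuity. ∎

### A.2 The Sample and the Sketch

Fix $\tau\ge\lambda$ and one processor. Write

$$\|u\|_n^2=\frac1n\sum_{l=1}^nu(x_l)^2,\qquad\|u\|_\tau^2=\|\mathcal T_\tau^{1/2}u\|^2=\|u\|_\rho^2+\tau\|u\|^2.$$

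Call the processor *good* if

$$\|u\|_\tau^2\le2\|u\|_n^2+2\tau\|u\|^2\quad\text{for all }u\in\mathcal H,\tag{4}$$

$$\|u\|_n^2\le\tau\|u\|^2\quad\text{for all }u\perp\mathcal H_m.\tag{5}$$

This property depends only on its inputs and its sketch.

**Lemma 2.** *Put $s=2m(1-m/n)$, $k=\lfloor m/2\rfloor$ and $v=1+6\mathcal N(\tau)+\mathcal N_\infty(\tau)/s$. If $t\ge1$ and*

$$n\tau\ge4\kappa^2t,\qquad k\ge16vt,\tag{6}$$

*then the processor is good with probability at least $1-2ne^{-t}$.*

*Proof.* Lemma 1 applies to the $n$ vectors $K_{x_l}$ with constant $\kappa^2$. It gives (4), except with probability $ne^{-t}$.

Let $a_l=\mathcal T_\tau^{-1/2}K_{x_l}$ and $\Sigma=\frac1n\sum_la_l\otimes a_l$. The independent variables $U_l=\tau\|a_l\|^2/\kappa^2$ lie in $[0,1]$, so $\mathbb Ee^{U_l}\le1+2\mathbb EU_l\le e^{2\tau\mathcal N(\tau)/\kappa^2}$. Markov's inequality for $e^{\sum_lU_l}$ shows that, except with probability $e^{-t}$,

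$$\operatorname{tr}\Sigma\le2\mathcal N(\tau)+\frac{\kappa^2t}{n\tau}\le2\mathcal N(\tau)+\frac14.$$

Condition on inputs satisfying this bound and (4). Center the sketch by subtracting rows in pairs:

$$z_i=s^{-1/2}\sum_{l=1}^n(b_{2i-1,l}-b_{2i,l})\,a_l,\qquad 1\le i\le k.$$

The differences are independent and symmetric, with second and fourth moments both equal to $s/n$. Thus $\mathbb E[z_i\otimes z_i]=\Sigma$. Expanding the fourth moment gives

$$\mathbb E\big[\|z_i\|^2\langle u,z_i\rangle^2\big]=\operatorname{tr}\Sigma\,\langle u,\Sigma u\rangle+2\|\Sigma u\|^2+\frac{1-3s/n}{sn}\sum_l\|a_l\|^2\langle u,a_l\rangle^2.$$

This is at most $(3\operatorname{tr}\Sigma+\mathcal N_\infty(\tau)/s)\langle u,\Sigma u\rangle\le v\langle u,\Sigma u\rangle$. Also $\operatorname{tr}\Sigma\le v$, so (3) holds except with probability $ke^{-t}$.

If $u\perp\mathcal H_m$, then $\mathcal T_\tau^{1/2}u$ is orthogonal to every $z_i$. Applying (3) to this vector, and then (4), gives

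$$\|u\|_n^2\le\tfrac14\|u\|_\tau^2\le\tfrac12\|u\|_n^2+\tfrac\tau2\|u\|^2,$$

which is (5). The total failure probability is at most $(n+1+k)e^{-t}\le2ne^{-t}$. ∎

### A.3 One Good Processor

Let $P$ be the orthogonal projection onto $\mathcal H_m$. Put $\mathcal T_n=\frac1n\sum_lK_{x_l}\otimes K_{x_l}$ and $G=(P\mathcal T_nP+\lambda I)^{-1}P$. Then $Gg$ minimizes $\|h\|_n^2+\lambda\|h\|^2-2\langle g,h\rangle$ over $h\in\mathcal H_m$. In particular, the solution of (2) is $G\big(\frac1n\sum_ly_lK_{x_l}\big)$.

From now on write $f=f_{\mathcal H}$ and $\omega=\tau/\lambda\ge1$.

**Lemma 3.** *On a good processor,*

$$\|Gg\|_\rho\le2\omega\|\mathcal T_\tau^{-1/2}g\|\quad\text{for all }g\in\mathcal H,\qquad\|f-G\mathcal T_nf\|_\rho^2\le32\,\omega R^2\tau^{2\zeta}.$$

*Proof.* By (4),

$$\|u\|_\tau^2\le2\omega\big(\|u\|_n^2+\lambda\|u\|^2\big)\quad\text{for all }u.\tag{7}$$

For $u=Gg$, the bracket equals $\langle g,u\rangle\le\|\mathcal T_\tau^{-1/2}g\|\,\|u\|_\tau$. This proves the first claim.

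For $\sigma\ge0$ we have $\sigma^{2\zeta-1}\le(\sigma+\tau)^{2\zeta-1}\le\tau^{2\zeta-2}(\sigma+\tau)$. Since $f=\mathcal T^{\zeta-1/2}w$, this yields

$$\langle f,u\rangle\le R\,\|\mathcal T^{\zeta-1/2}u\|\le R\tau^{\zeta-1}\|u\|_\tau\quad\text{for all }u.\tag{8}$$

Take $u=f-Pf$. By (4) and (5), $\|u\|_\tau\le2\sqrt\tau\|u\|$, so (8) gives $\|u\|^2=\langle f,u\rangle\le2R\tau^{\zeta-1/2}\|u\|$. Using (5) again, $\|f-Pf\|_n^2\le4R^2\tau^{2\zeta}$.

Now let $r=f-G\mathcal T_nf$. The function $G\mathcal T_nf$ minimizes $\|f-h\|_n^2+\lambda\|h\|^2$ over $\mathcal H_m$. Comparing it with $h=Pf$ gives

$$\|r\|_n^2+\lambda\|f-r\|^2\le4R^2\tau^{2\zeta}+\lambda\|f\|^2,$$

that is, $\|r\|_n^2+\lambda\|r\|^2\le4R^2\tau^{2\zeta}+2\lambda\langle f,r\rangle$. By (7) and (8),

$$\|r\|_\tau^2\le8\omega R^2\tau^{2\zeta}+4R\tau^\zeta\|r\|_\tau\le16\omega R^2\tau^{2\zeta}+\tfrac12\|r\|_\tau^2.$$

The second claim follows. ∎

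### A.4 Averaging and Choice of Parameters

Take $t=3\log N$ and suppose that (6) holds. Let $A$ be the event that all processors are good. Lemma 2 and a union bound give $\mathbb P(A^c)\le2N^{-2}$.

Index the processors by $j$. Put $\varepsilon_{jl}=y_{jl}-f_\rho(x_{jl})$ and $g_j=\frac1n\sum_l(f_\rho-f)(x_{jl})K_{x_{jl}}$. Then

$$\bar f-f=\frac1p\sum_j(G_j\mathcal T_{n,j}f-f)+\frac1p\sum_jG_jg_j+\frac1N\sum_{j,l}\varepsilon_{jl}G_jK_{x_{jl}}.$$

We bound $\mathbb E[\mathbf 1_A\|\cdot\|_\rho^2]$ for each term using Lemma 3.

- By convexity, the first term contributes at most $32\omega R^2\tau^{2\zeta}$.
- By (1), $g_j$ is an average of $n$ independent centered vectors, so Assumption 2 gives $\mathbb E\|\mathcal T_\tau^{-1/2}g_j\|^2\le B^2\mathcal N(\tau)/n$. By convexity, the second term contributes at most $4\omega^2B^2\mathcal N(\tau)/n$.
- Given all inputs and sketches, the $\varepsilon_{jl}$ are independent and centered, with variance at most $Q^2$. The cross terms vanish, and the third term contributes at most $4\omega^2Q^2\mathcal N(\tau)/N$.

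To handle $A^c$, compare (2) with $h=0$. Each local solution has squared norm at most $\frac1{n\lambda}\sum_ly_l^2$, and $\|f\|_\rho\le Q$. So the mean squared error, given any inputs and sketches, is at most $2Q^2(1+\kappa^2/\lambda)$. Altogether,

$$\mathbb E\|\bar f-f\|_\rho^2\le96\,\omega R^2\tau^{2\zeta}+12\,\omega^2(Q^2+pB^2)\frac{\mathcal N(\tau)}N+\frac{4Q^2(1+\kappa^2/\lambda)}{N^2}.\tag{9}$$

Since $\lambda^{-\gamma}/N=\Theta(\lambda^{2\zeta})$ and $1/\lambda=\mathcal O(N)$, the right side is $\mathcal O\big(\omega^3(1+pB^2)\lambda^{2\zeta}\big)$. It remains to choose $\omega$ so that (6) holds.

**Parts (a) and (b).** We claim that (6) holds whenever $\tau\le1$ and

$$\min(n\tau,\ m\tau^\beta)\ge C_1t,\qquad C_1=48(1+6c_\gamma+2\kappa^2).\tag{10}$$

The cases $m\le n/2$ and $n/2<m<n$ show that $ms\ge\min(m^2,n/2)$. Also $m^2\tau\ge(m\tau^\beta)^2\ge C_1t$, because $\beta\ge1/2$. Hence

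$$\frac vm\le\frac{1+6c_\gamma}{m\tau^\beta}+\frac{\kappa^2}{ms\tau}\le\frac1{48t}.$$

As $k\ge m/3$ and $C_1\ge4\kappa^2$, the claim follows.

In (a), $n\lambda$ and $m\lambda^\beta$ are bounded below, so (10) holds with $\omega=C\log^2N$ for a large constant $C$. In (b), both are $\Omega(\log N)$, so (10) holds with $\omega=C$. In either case $\tau\le1$ for large $N$. This proves (a) and (b).

**Part (c).** If $\gamma=0$, then $\mathcal T$ has finite rank, and $K_x$ lies in its range $W$ almost surely. Let $\sigma$ be its least positive eigenvalue; the case $\mathcal T=0$ is trivial. Then $\mathcal N_\infty(\tau)\le\kappa^2/\sigma$ and $s\ge1$, so $v$ is bounded. With the same choices of $\omega$, condition (6) holds once $m\ge C\log N$.

Only the second term of the decomposition needs a better bound. For large $N$ we have $\tau<\sigma/3$. On $A$, inequality (4) gives $\|u\|_n^2\ge\sigma\|u\|^2/3$ for $u\in W$, so (5) forces $\mathcal H_m=W$. Hence $\|G_j\|\le3/\sigma$ and

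$$G_jg_j=\mathcal T_\lambda^{-1}g_j+G_j(\mathcal T-\mathcal T_{n,j})\mathcal T_\lambda^{-1}g_j.$$

The first summands are independent and centered, so their average has mean square $\mathcal O(1/N)$. Both $g_j$ and $\mathcal T-\mathcal T_{n,j}$ are averages of $n$ bounded, centered i.i.d. terms in a fixed finite dimension, so their fourth moments are $\mathcal O(n^{-2})$. By Cauchy–Schwarz, the second summands have mean square $\mathcal O(n^{-2})$ on $A$. Finally, $1/N+n^{-2}=\mathcal O(\lambda^{2\zeta})$. ∎

## Appendix B: Proofs of Theorems 2 and 3

Both examples use the discrete space $\mathcal X=\mathbb N\times\{1,2\}$ with

$$K\big((i,a),(i',a')\big)=aa'\,\mathbf 1\{i=i'\},\qquad\rho_X(i,a)=\mu_i/2,\qquad\mu_i\propto i^{-1/\alpha},$$

where $\alpha=\min(\gamma,1/2)$. The space $\mathcal H$ consists of the functions $h(i,a)=ah_i$ with $\|h\|^2=\sum_ih_i^2<\infty$. The operator $\mathcal T$ is diagonal with eigenvalues $\sigma_i=5\mu_i/2$, and $\|h\|_\rho^2=\sum_i\sigma_ih_i^2$. Thus $\mathcal N(\tau)\le C\min(\tau^{-\alpha},\tau^{-1})$, which gives Assumption 3. The outputs below are bounded, which gives Assumption 1.

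**Proof of Theorem 2.** Let $w_i=1/r$ if $i=2^r$ with $r\ge1$, and $w_i=0$ otherwise. Put $f=\mathcal T^{\zeta-1/2}w$ and $y=f(x)$. Assumption 2 holds with $B=0$.

Let $r\ge1$ be the least integer for which $i=2^r$ satisfies $\mu_i\le1/(m^2\log N)$. Then $\mu_i=\Theta(1/(m^2\log N))$ and $r=\mathcal O(\log N)$.

The coordinate $\bar f_i$ vanishes unless some nonzero sketch entry multiplies an input in $\{i\}\times\{1,2\}$. By a union bound over the entries on both processors, that event has probability at most $2mn(m/n)\mu_i\le2/\log N$. Outside it,

$$\|\bar f-f\|_\rho^2\ge\sigma_if_i^2=\sigma_i^{2\zeta}/r^2\ge c\,m^{-4\zeta}/\log^4N.\qquad∎$$

**Proof of Theorem 3.** Let $y=2$ when $a=1$ and $y=-1$ when $a=2$. Then $\mathbb E[yK_x]=0$, so $f_{\mathcal H}=0$ and Assumption 2 holds with $B=2$. For even $n$, take

$$m=n/2,\qquad\lambda=L/n,\qquad p=\big\lceil\lambda^{-(2\zeta+\gamma)}/n\big\rceil.$$

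Then $\lambda=\Theta(N^{-1/(2\zeta+\gamma)})$, $p=N\lambda/L$, and $n^\gamma L^{-3}\le p\le n^2$.

*The sketch loses nothing.* On one processor let $W=\operatorname{span}\{K_{x_l}\}$. Choose $i_0$ with $\sum_{i>i_0}\mu_i\le1/16$. By Hoeffding's inequality, for large $n$ we have $\dim W\le n/8$ except with probability $e^{-cn}$.

Fix such inputs and reveal the rows in turn. If the earlier rows span a proper subspace $W'$ of $W$, choose $l$ with $K_{x_l}\notin W'$. Given the other entries of the next row, at most one of the two equally likely values of its $l$-th entry keeps the resulting vector in $W'$. So the dimension grows with probability at least $1/2$, and

$$\mathbb P(\mathcal H_m\ne W\mid\text{inputs})\le\mathbb P\big(\mathrm{Bin}(n/2,1/2)<n/8\big)\le e^{-cn}.$$

By a union bound and the representer theorem, with probability tending to one all $p$ local solutions equal the unsketched KRR solutions.

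*The unsketched solutions are biased.* Let $U$ and $V$ count the occurrences of $(i,1)$ and $(i,2)$ on a processor. The $i$-th coordinate of its KRR solution minimizes $U(h_i-2)^2+V(2h_i+1)^2+Lh_i^2$, so

$$h_i=\frac{2(U-V)}{U+4V+L}\in[-2,2].$$

The pair $(U,V)$ is exchangeable. Averaging over the swap, and then keeping only the event $U+V=1$, gives

$$\mathbb Eh_i=\mathbb E\frac{3(U-V)^2}{(U+4V+L)(4U+V+L)}\ge\frac{3\,n\mu_i(1-\mu_i)^{n-1}}{10L^2}.$$

There are $\Theta(n^\alpha)$ indices with $1\le n\mu_i\le2$, and each has $\mathbb Eh_i\ge c_0L^{-2}$ for a constant $c_0>0$. The unsketched solutions are independent across processors. By Hoeffding's inequality, their average is at least $c_0L^{-2}/2$ in all these coordinates, except with probability $\mathcal O(n^\alpha e^{-cp/L^4})\to0$. Therefore, with probability tending to one,

$$\|\bar f-f_{\mathcal H}\|_\rho^2\ge c\,n^{\alpha-1}L^{-4}\ge c\,\lambda^{1-\alpha}L^{-5}.\qquad∎$$
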